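# The Trade-Off between Recovery Cost and Depth in Compiling Temporal Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal decision tree reads sensors in time order, stores no past values, and selects a recovery action within a deadline. Trees of minimum expected recovery cost can be compiled efficiently, but a slightly more expensive tree may be far shallower. We study how well such trees can be found, taking as reference the cheapest tree of depth at most $d$ that performs one basic action at each leaf. For $n$ fault situations and every non-integer constant $\gamma>1$, we give a polynomial-time algorithm whose tree, which may use compound actions, costs at most $\gamma$ times as much and has depth $O(d\,n^{1/\lceil\gamma\rceil}\log^3 n)$. Unless Clique has a randomized fixed-parameter algorithm, the exponent $1/\lceil\gamma\rceil$ is optimal, already for one binary sensor.

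## 1. Introduction

Diagnostic software in an embedded controller has little memory and must react quickly. A practical response is to reason about the device off-line and install only a decision tree. Console, Picardi and Theseider Dupré (2003) adapted this scheme to dynamic systems. Their *temporal decision trees* attach a time to every reading, and time never decreases along a path, so no sensor history has to be kept. When a leaf does not separate several faults, it performs an action strong enough for all of them.

Their algorithm returns a tree of minimum expected recovery cost and uses entropy to keep it shallow, with no guarantee on depth. It is natural to ask for more. A strong action can replace many weak ones, so a small increase in recovery cost may make most readings unnecessary. A designer would like a compiler that finds such savings whenever they exist.

In this paper we determine, up to logarithmic factors, how far this improvement can go. Suppose that some tree of depth $d$, performing one basic action per leaf, has expected cost $X$. We allow the compiler to combine actions and to spend $\gamma X$. Assuming that Clique has no randomized fixed-parameter algorithm, the best depth that can be guaranteed in polynomial time for $n$ fault situations is as follows.

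| Cost factor | Depth, up to logarithmic factors |
|---|---|
| $1<\gamma<2$ | $d\,n^{1/2}$ |
| $2<\gamma<3$ | $d\,n^{1/3}$ |
| $c<\gamma<c+1$, for a fixed integer $c\ge1$ | $d\,n^{1/(c+1)}$ |

The upper bound is unconditional and allows arbitrary deadlines, probabilities and action costs. The lower bound holds with one binary sensor, equiprobable situations and a common deadline. It holds even when a tree of depth $\log n$ is within a factor $1+\varepsilon$ of the minimum cost over all trees.

The difficulty comes from the order of the readings. For equiprobable situations with a common deadline, an agent that may store values can be given depth $O(d\log^2 n)$ for every constant $\gamma>1$. We also consider fault-dependent action costs, an extension proposed by Console et al. With one action per leaf, and under the same assumption, the lower bound with exponent $1/2$ then holds for every constant cost factor.

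Section 2 recalls the model, and section 3 states the problem and the main theorem. Section 4 presents the lower bound and section 5 the algorithm. Section 6 discusses earlier work. Proofs are in Appendix A.

## 2. Basic Notions on Temporal Decision Trees

This section follows Console et al. (2003), with lighter notation. We assume $n\ge2$ and write $\log$ for $\log_2$.

### 2.1 Examples and Actions

**Definition 1** A *te-set* $\mathbb E$ is a table of $n$ fault situations. For each situation $x$ it gives the value of every sensor at every time label, a basic recovery action $\mathbf{Act}(x)$, a deadline $\mathbf{Dl}(x)$ among the time labels, and a probability $P(x)$. An *observation* is a pair consisting of a sensor and a time label. ◇

**Definition 2** An *action model* has a finite, partially ordered set $\mathbb A$ of basic actions, where $a\preceq a'$ means that $a'$ can replace $a$. A *compound action* is a nonempty antichain, and $\mathbf{merge}(S)$ is the set of maximal elements of $S$. We write $A\preceq A'$ if every member of $A$ is below or equal to a member of $A'$.

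The cost $\chi$ is positive, strictly increasing along $\preceq$, and satisfies $\chi(A)\le\sum_{a\in A}\chi(a)$. A basic action $a$ *covers* $x$ if $\mathbf{Act}(x)\preceq a$. ◇

Algorithms receive the table, the order and the basic costs explicitly. They may query the cost of any compound action.

### 2.2 Trees and Their Cost

**Definition 3** In a *temporal decision tree*, each internal node reads an observation and branches on its value. Time labels do not decrease along any path. Branches followed by no situation are omitted.

The tree is *compatible* with $\mathbb E$ if no situation reaches an internal node whose time exceeds its deadline, and each leaf is labelled with the merge of the actions of the situations reaching it. Its *expected cost* $\mathcal X(T)$ is the expectation, under $P$, of the cost of the label reached. ◇

All trees below are compatible, and we identify a leaf with its set of situations. The *depth* is the largest number of readings on a path, and the *average depth* is their expected number. We write $\overline{\mathcal X}$ for the minimum of $\mathcal X(T)$.

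If every situation of a leaf is covered by one of $a_1,\dots,a_r$, Definition 2 gives

$$\chi(\text{label of the leaf})\le\chi(a_1)+\dots+\chi(a_r).\tag{1}$$

## 3. The Problem of Building Shallow Trees

### 3.1 Paying for Fewer Readings

**Example 1** *Take $n$ equiprobable situations and one binary sensor, which in situation $i$ shows 1 only at time $i$. The situations have pairwise incomparable actions, any $r$ of which together cost $1+\varepsilon(r-1)/n$, where $0<\varepsilon\le1$. One further action replaces them all and costs $1+\varepsilon$. A tree of minimum cost must identify the situation, so its depth is at least $n-1$. At cost $1+\varepsilon$, no reading is needed.* ◇

The saving here comes from a single strong action. We take trees that use such actions as our reference.

**Definition 4** A tree is *simple* if, for each leaf, one basic action covers all its situations. Its *simple cost* is the expected cost of performing the cheapest such action at each leaf. We write $\mathrm{OPT}_d$ for the least simple cost of a simple tree of depth at most $d$, or $\infty$ if there is none. ◇

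### 3.2 The Goal of Compilation

**Definition 5** A *$(\gamma,\rho)$-compiler* receives a te-set, an action model and an integer $d\ge1$ with $\mathrm{OPT}_d<\infty$. It returns a tree with expected cost at most $\gamma\,\mathrm{OPT}_d$ and depth at most $\rho(n)\,d$. A randomized compiler must succeed with probability at least $2/3$. ◇

Our lower bounds use the randomized form of the assumption $\mathrm{FPT}\ne\mathrm W[1]$:

> **(H)** No bounded-error randomized algorithm decides whether an $N$-vertex graph has a $k$-clique in time $f(k)N^{O(1)}$, for any computable $f$.

**Theorem 6** *Let $\gamma>1$ be a non-integer constant.*

*(i) There is a deterministic polynomial-time $(\gamma,\ O(n^{1/\lceil\gamma\rceil}\log^3n))$-compiler.*

*(ii) Under (H), there is no randomized polynomial-time $(\gamma,\ n^{1/\lceil\gamma\rceil}/\log^3n)$-compiler.*

## 4. The Lower Bound

In this section we turn a graph into a te-set whose situations are divided into groups. The sensor first offers many *probes*, and only afterwards reveals the group. The same few probes must therefore prepare a cheap action for most groups. The edges of a clique achieve this. Without a clique, a short list of probes leaves most groups in need of more than $c$ ordinary actions.

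### 4.1 The Construction

Fix an integer $c\ge1$ and a power of two $W\ge2$, and put $\eta=1/W$. Constants may depend on $c$ and $W$.

Let $G$ be a graph on $[N]=\{1,\dots,N\}$, let $k\ge2$, and put $\kappa=\binom k2$. Let $\Lambda$ be the largest power of two not exceeding $N^{1/k}$. We assume that $\Lambda\ge2^{k^2}$ and that $\Lambda$ exceeds a sufficiently large constant. Otherwise $N$ is bounded by a function of $k$. Put

$$Q=8W\Lambda^2,\qquad \Gamma=\lceil8W^2\Lambda\ln N\rceil,$$

$$b_0=2(2\Lambda)^c\left\lceil\ln\!\big(4W(c+1)(\kappa Q^2)^c\big)\right\rceil,\qquad b=(c+1)b_0.$$

**Probes and types.** A *probe* is a tuple $(i,j,v,v')$ with $1\le i<j\le k$ and $\{v,v'\}$ an edge of $G$. A *type* is a tuple $(i,j,\lambda,\lambda')$ with $1\le i<j\le k$ and $\lambda,\lambda'\in[Q]$.

For every group $g\in[\Gamma]$ we make the following choices, all independently:

- a uniformly random function $h_g:[N]\to[Q]$;
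- for each type $\varphi$, a set $B_g(\varphi)\subseteq[b]$ containing each element with probability $1/(2\Lambda)$.

The type of the probe $\pi=(i,j,v,v')$ in group $g$ is $\varphi_g(\pi)=(i,j,h_g(v),h_g(v'))$.

**Situations.** Group $g$ has one *rare* situation $(g,e)$ for each $e\in[b]$, and $Wb$ identical *plain* situations. All $n=\Gamma b(W+1)$ situations are equiprobable.

There is one binary sensor and one time label for each probe. At probe $\pi$, plain situations show 0, and $(g,e)$ shows 1 exactly when $e\in B_g(\varphi_g(\pi))$. After the probes come $\lceil\log\Gamma\rceil$ time labels at which every situation spells its group in binary. All deadlines equal the last time label.

**Actions.** Plain situations have action $a_0$, and $(g,e)$ has its own action $a_{g,e}$. There is an *umbrella* action $u_\sigma$ for every $\sigma\in[Q]^k$, and an action $\top$ above all others. The only further relations are $a_0\prec u_\sigma$ for all $\sigma$, and

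$$a_{g,e}\prec u_\sigma\iff e\notin B_g(i,j,\sigma_i,\sigma_j)\text{ for all }i<j.\tag{2}$$

**Costs.** For a compound action $A$, let $\mathrm{cov}(A)$ be the least number of basic actions other than $\top$ such that every member of $A$ is below or equal to one of them. Set $\mathrm{cov}(\{\top\})=\infty$. Let ${\downarrow}A$ be the set of basic actions below or equal to a member of $A$. Define

$$\chi(A)=\min\{c+1,\mathrm{cov}(A)\}+\eta\,\frac{|{\downarrow}A|}{|\mathbb A|}.\tag{3}$$

Thus ordinary actions cost about 1, and $\top$ costs about $c+1$. The last term serves only to make costs strictly increasing.

### 4.2 Properties of the Construction

**Proposition 7** *Equation (3) defines an action model. The instance can be built, and $\chi$ evaluated, in time polynomial in $N$. Moreover, $\overline{\mathcal X}\ge1$ and $n^{1/(c+1)}/\log^2n\le\Lambda/2$.*

**Proposition 8** *If $G$ has a $k$-clique then, for all random choices, some simple tree has depth at most $\log n$ and simple cost at most $1+(c+1)\eta$.*

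**Proposition 9** *If $G$ has no $k$-clique then, with probability at least $9/10$, every tree of average depth at most $\Lambda/2$ has the following property. For at least $(1-\eta)\Gamma$ groups, any $c$ umbrellas leave uncovered at least $c+1$ rare situations in the leaf reached by the plain situations of that group. Such a tree has expected cost at least $(c+1)(1-\eta)^2$.*

These propositions give a stronger form of Theorem 6(ii).

**Theorem 10** *Assume (H). Fix $\gamma\ge1$ and $\varepsilon>0$, and put $c=\lfloor\gamma\rfloor$. Consider instances with one binary sensor, equiprobable situations and a common deadline, such that $\mathrm{OPT}_d\le(1+\varepsilon)\overline{\mathcal X}$ for $d=\lfloor\log n\rfloor$.*

*No randomized polynomial-time algorithm returns on every such instance, with probability at least $2/3$, a tree of expected cost at most $\gamma\,\mathrm{OPT}_d$ and average depth at most $n^{1/(c+1)}/\log^2n$.*

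### 4.3 Costs That Depend on the Fault

Console et al. suggest letting the cost of an action depend on the actual fault, since a remedy for one fault may be dangerous under another. We model this by a table of positive costs $\chi(a,x)$, with each leaf performing one listed action. In this model the reference tree can have exactly minimum cost, and no constant cost factor reduces the exponent below $1/2$.

**Corollary 11** *Assume (H) and fix $\gamma\ge1$. With fault-dependent costs, consider instances having a minimum-cost tree of depth at most $\log n$. No randomized polynomial-time algorithm finds on every such instance, with probability at least $2/3$, a tree of at most $\gamma$ times the minimum cost and average depth at most $\sqrt n/\log^2n$.*

## 5. The Algorithm

We return to the action model of Definition 2. Fix an integer $c\ge1$ and a constant $\gamma>c$, which we may take to be rational by decreasing it. Put $K=\lceil n^{1/(c+1)}\rceil$.

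The algorithm first solves a linear program that assigns a distribution of actions to each situation. It then builds a tree in whose leaves these distributions are almost equal. With $c$ actions per leaf it covers all but $O(K)$ situations, and it handles those with additional readings.

### 5.1 Preparing the Input

We may assume $d\le n$, because nodes with a single branch can be removed. List the observations by increasing time, repeating the whole list of sensors $d$ times at each time label. Number the entries as *positions* $1,\dots,M$.

A situation now gives a word $x_1\cdots x_M$. Let $\ell(x)$ be the last position whose time is at most $\mathbf{Dl}(x)$. A tree of depth at most $d$ can be written with strictly increasing positions, by using the $i$-th copy for the $i$-th reading at a given time. Conversely, increasing positions give a temporal tree. Deadlines require that the path of $x$ read no position beyond $\ell(x)$.

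The linear program will describe the behaviour of a tree on polynomially many words.

**Definition 12** We define a prefix-closed set $Z$ of *reference words*, each with a nonempty set $U(w)\subseteq\mathbb E$. The empty word has set $\mathbb E$.

Let $w\in Z$ have length $j-1<M$. Its *default* is a fixed most frequent value of $x_j$ over $x\in U(w)$. Call $w$ *mixed* if more than $|U(w)|/K$ members of $U(w)$ have a different value. For each value $\alpha$ occurring at position $j$ in $U(w)$, put $w\alpha$ in $Z$, with

$$U(w\alpha)=\begin{cases}U(w)&\text{if $w$ is not mixed and $\alpha$ is its default,}\\ \{x\in U(w):x_j=\alpha\}&\text{otherwise.}\end{cases}$$

◇

**Proposition 13** *The set $Z$ contains the word of every situation, and $|Z|\le n(M+1)^{c+2}$. Each reference word has at most $K\ln n$ mixed proper prefixes and at most $\log n$ non-default letters.*

**Definition 14** A *certificate* for a situation $x$ and a basic action $a$ is a pair $(\tau,J)$, with $0\le\tau\le M$ and $J\subseteq[1,\tau]$, that has the following property. Every $x'$ that has $\ell(x')<\tau$, or is not covered by $a$, differs from $x$ at some $j\in J$ with $j\le\ell(x')$.

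For fixed $\tau$, finding $J$ is a hitting set problem. We call $a$ *certified* for $x$ if, for some $\tau$, the greedy algorithm finds such a $J$ with $|J|\le d(1+\ln n)$. ◇

Taking $x'=x$ shows that an action certified for $x$ covers $x$.

### 5.2 A Linear Program

There is a variable $y_w\ge0$ for each $w\in Z$ of length less than $M$. It represents the decision to read position $|w|+1$ when the preceding values are $w$. For each situation $x$ there is a probability distribution $\mu_x$, supported on the actions certified for $x$.

For $z\in Z$, write $z_{<j}$ and $z_{\le j}$ for its prefixes of lengths $j-1$ and $j$. Define

$$\mathrm{loss}(x,z)=\sum_{j\le|z|,\ x_j\ne z_j}y_{z_{<j}},\qquad C_x=\sum_a\mu_x(a)\chi(a),$$

$$\Delta(x,x')=\tfrac12\sum_a|\mu_x(a)-\mu_{x'}(a)|.$$

We minimize $\sum_xP(x)C_x$ subject to

$$\sum_{j\le|z|}y_{z_{<j}}\le d\qquad(z\in Z),\tag{4}$$

$$\Delta(x,x')\le\mathrm{loss}(x,z)+\mathrm{loss}(x',z)\qquad(x,x'\in\mathbb E,\ z\in Z,\ |z|=\ell(x)).\tag{5}$$

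Auxiliary variables for the absolute values make this a linear program.

**Proposition 15** *The program is feasible, and its value is at most $\mathrm{OPT}_d$.*

Fix an optimal solution. The next proposition converts it into readings.

**Proposition 16** *Given $z\in Z$, $0\le i\le|z|$ and $\theta>0$, one can compute a set $J\subseteq(i,|z|]$ of at most $(d/\theta)(1+\ln n)$ positions with the following property. For every situation $x$ and $i\le t\le|z|$, if $x$ agrees with $z$ on $J\cap(i,t]$, then*

$$\mathrm{loss}(x,z_{\le t})-\mathrm{loss}(x,z_{\le i})<\theta.$$

We denote this set by $\mathrm{Net}(z,i,\theta)$.

### 5.3 Building the Tree

Put $H=1+\lfloor\log n\rfloor$. A *start* is a reference word that is empty or ends with a non-default letter. For a start $s$, let $\bar s$ be its extension to length $M$ by default letters, and put

$$J(s)=\mathrm{Net}\big(\bar s,\ |s|,\ 1/(2KH)\big).$$

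**The reading rule.** On situation $x$, ignoring deadlines for now, we build a word $z^x$ from left to right. Let $w$ be the current word, let $j=|w|+1$, and let $s$ be the longest start that is a prefix of $w$.

- If $w$ is mixed or $j\in J(s)$, read position $j$ and append $x_j$.
- Otherwise, append the default of $w$ without reading.

Both cases preserve $x\in U(w)$, so the word stays in $Z$. Let $R(x)$ be the set of positions read.

For a fixed set $F$ of positions, the tree $T_F$ reads $R(x)\cup F$ in increasing order. Values read only because of $F$ do not affect the rule. A node becomes a leaf if no position remains, or if the next position exceeds $\ell(x')$ for some situation $x'$ at the node. The next position depends only on values already read, so this defines a compatible tree.

**Proposition 17**

*(i) $T_F$ has depth $|F|+O(Kd\log^3n)$.*

*(ii) Every leaf of $T_F$ is contained in a leaf of $T_\emptyset$.*

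*(iii) Situations $x,x'$ in the same leaf of $T_\emptyset$ satisfy $\Delta(x,x')\le2/K$.*

**Proposition 18** *Put $\beta=2\gamma/(\gamma-c)$. For every leaf $L$ of $T_\emptyset$ there are $c$ basic actions, not necessarily distinct, whose costs sum to at most $\gamma\min_{x\in L}C_x$ and which cover all but at most $\beta|L|(2/K)^c$ members of $L$.*

The complete algorithm is as follows.

1. Compute $Z$ and the certified actions, solve the program, and build $T_\emptyset$.
2. For each leaf, find actions as in Proposition 18 by enumeration. Call the uncovered situations *exceptions*.
3. For each exception $\xi$, let $a_\xi$ be a cheapest action in the support of $\mu_\xi$, and let $(\tau_\xi,J_\xi)$ be the certificate found for it. Put $N_\xi=\mathrm{Net}(\xi,0,(1-1/\gamma)/4)$.
4. Return $T_F$, where $F=\bigcup_\xi(J_\xi\cup N_\xi)$.

**Theorem 19** *For every fixed integer $c\ge1$ and constant $\gamma>c$, this algorithm is a deterministic polynomial-time $(\gamma,\ O(n^{1/(c+1)}\log^3n))$-compiler.*

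The proof uses only the covering relation, the basic costs and (1). It therefore also applies to reference trees with up to $r$ basic actions per leaf, for fixed $r$, priced at the sum of their costs. One treats each set of at most $r$ actions as a single action.

### 5.4 Allowing Stored Values

If values can be stored and there is a common deadline, the agent can consult the observations up to that deadline in any order. A standard majority argument then gives a much better bound.

**Proposition 20** *Suppose that all situations have the same deadline and probability at least $p>0$. Drop the requirement that time labels do not decrease, both for the reference tree and for the output. For every constant $\gamma>1$, one can find in polynomial time a simple tree of simple cost at most $\gamma\,\mathrm{OPT}_d$ and depth $O(d\log n\log(1/p))$.*

On the instances of Theorem 10, this gives depth $O(\log^3n)$.

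## 6. Conclusions

We have shown how much depth an efficient compiler can save by accepting a larger recovery cost. Under (H), and relative to simple trees, the exponent of the depth factor is constant between consecutive integer cost factors and is never zero.

The closest work is that of Console et al. (2003), from which we take the model. To our knowledge, this trade-off has not been studied for it. For unordered tests and disjoint classes, Cicalese, Laber and Saettler (2017) give logarithmic approximations of both worst-case and expected testing cost. Actions covering overlapping sets of situations correspond to the decision regions of Javdani et al. (2014), whose tests are also unordered. Szyfelbein and Dereniowski (2026) study precedence constraints, under which a test requires its predecessors. In a temporal tree, an earlier reading may be skipped but is then lost.

Our proofs use several known ideas. Hashing to create a gap in a parameterized monotone problem appears in Marx (2013), and comparing clique vertices through short fingerprints appears in Karthik, Laekhanukit and Manurangsi (2019). For $c=1$, choosing probes resembles satisfying a monotone formula of depth four; see Chlamtáč, Makarychev and Vakilian (2023) and Guruswami, Lin, Ren and Zheng (2026). The sets $B_g(\varphi)$ follow the random construction of generalized cover-free families (see Stinson, Wei, & Zhu, 2000). Here they defeat any $c$ actions while keeping the number of situations near $\Lambda^{c+1}$, which is what makes the exponent tight.

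On the algorithmic side, the distance $\Delta$ between label distributions is the one used by Kleinberg and Tardos (2002). Following majority answers and verifying them with a small set of tests is the method of Hegedűs (1995). Proposition 20 is a weighted adaptation of that method, included for comparison.

The following questions remain open.

- At an integer factor $\gamma=c$, the lower bound has exponent $1/(c+1)$. Our algorithm needs an arbitrarily small additional cost to match it.
- The hard instances have many more time labels and actions than situations. Better bounds may hold when these numbers are small.
- Our bounds concern depth. We do not determine the corresponding trade-off for the number of nodes.

## Appendix A. Proofs

We use two standard results.

*Greedy hitting sets* (Lovász, 1975). Suppose that nonnegative weights of total $w$ on a ground set give weight at least 1 to each of at most $n$ subsets. Then the greedy algorithm finds a set of at most $w(1+\ln n)$ elements meeting all of them.

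*Hoeffding's inequality* (Hoeffding, 1963). A sum of $m$ independent variables in $[0,1]$ exceeds its mean by $tm$ or more with probability at most $\exp(-2t^2m)$.

### A.1 The Lower Bound

**Proof of Proposition 7.** Let $A\preceq A'$ be distinct antichains. Then $\mathrm{cov}(A)\le\mathrm{cov}(A')$. Also ${\downarrow}A\subsetneq{\downarrow}A'$, since an antichain is the set of maximal elements of its down-set. Hence $\chi(A)<\chi(A')$.

An antichain containing $\top$ is a singleton. For any other antichain, $\mathrm{cov}(A)\le|A|$ and $|{\downarrow}A|\le\sum_{a\in A}|{\downarrow}\{a\}|$. Thus $\chi(A)\le\sum_{a\in A}\chi(a)$. All costs are at least 1, so $\overline{\mathcal X}\ge1$.

We have $\ln N\le k\ln(2\Lambda)$ and $k\le\sqrt{\log\Lambda}$. Therefore $\Gamma=O(\Lambda\log^{3/2}\Lambda)$ and $b=O(\Lambda^c\log\Lambda)$, which gives

$$\Lambda\le n=O(\Lambda^{c+1}\log^{5/2}\Lambda).$$

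It follows that $n^{1/(c+1)}=O(\Lambda\log^{5/4}n)$. This is at most $(\Lambda/2)\log^2n$ for large $\Lambda$.

There are at most $\kappa N^2<N^3$ probes and $Q^k\le(8W)^kN^2\le N^3$ umbrellas. The instance thus has polynomial size. To evaluate (3), it suffices to try all sets of at most $c$ basic actions. ◇

**Proof of Proposition 8.** Let $v_1,\dots,v_k$ form a clique. Read the $\kappa$ probes $(i,j,v_i,v_j)$ in time order. If one shows 1, stop and use $\top$. Otherwise read the group $g$ and use $u_\sigma$ with $\sigma_i=h_g(v_i)$. By (2), this umbrella covers every situation in the leaf.

An umbrella costs at most $1+\eta$. The action $\top$ costs $c+1+\eta$ and is used only on rare situations, whose total probability is less than $\eta$. The simple cost is therefore at most $1+\eta+c\eta$.

Since $\kappa\le\log\Lambda$ and $n\ge2\Gamma\Lambda$, the depth is at most $\kappa+\lceil\log\Gamma\rceil\le\log n$. ◇

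For Proposition 9 we need a lemma. Given a set $J$ of probes, call a type *missing* in group $g$ if it is not $\varphi_g(\pi)$ for any $\pi\in J$. Call $g$ *good for $J$* if both of the following hold.

(a) The function $h_g$ is injective on the vertices occurring in $J$.

(b) For any missing types $\varphi_1,\dots,\varphi_c$, not necessarily distinct,

$$\Big|\bigcap_{r=1}^cB_g(\varphi_r)\setminus\bigcup_{\pi\in J}B_g(\varphi_g(\pi))\Big|\ge c+1.$$

**Lemma 21** *With probability at least $9/10$, every set of at most $\Lambda$ probes has at least $(1-\eta)\Gamma$ good groups.*

**Proof.** Fix $J$ and $g$. At most $2\Lambda$ vertices occur in $J$, so (a) fails with probability at most $2\Lambda^2/Q=\eta/4$.

Condition on $h_g$ and fix $c$ missing types. Their sets are independent of the sets of the types that are not missing. Each $e\in[b]$ therefore belongs to the set in (b), independently, with probability at least

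$$(2\Lambda)^{-c}\Big(1-\frac1{2\Lambda}\Big)^{\Lambda}\ge\frac1{2(2\Lambda)^c}.$$

Divide $[b]$ into $c+1$ blocks of size $b_0$. The probability that some block contains no such element is at most

$$(c+1)\exp\Big(-\frac{b_0}{2(2\Lambda)^c}\Big)\le\frac{\eta}{4(\kappa Q^2)^c}.$$

There are at most $(\kappa Q^2)^c$ choices of types, so (b) fails with probability at most $\eta/4$.

Thus each group fails to be good with probability at most $\eta/2$, independently of the others. By Hoeffding's inequality, more than $\eta\Gamma$ groups fail with probability at most $\exp(-\eta^2\Gamma/2)\le N^{-4\Lambda}$. There are at most $N^{3\Lambda}$ sets $J$, and $N^{-\Lambda}\le1/10$. ◇

**Proof of Proposition 9.** Assume the event of Lemma 21. Let $T$ have average depth at most $\Lambda/2$.

On every path, all probes precede all group bits. Plain situations show 0 at every probe, so they all read the same set $J$ of probes, whatever their group. Their total probability is at least $1/2$, so $|J|\le\Lambda$.

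Let $g$ be good for $J$, and let $L$ be the leaf of its plain situations. This leaf contains every $(g,e)$ that shows 0 at all probes in $J$.

We claim that for every $\sigma\in[Q]^k$, some type $(i,j,\sigma_i,\sigma_j)$ is missing. Otherwise, choose for each $i<j$ a probe of $J$ with that type. By (a), for each $i$ there is just one vertex $v_i$ occurring in $J$ with $h_g(v_i)=\sigma_i$. The chosen probes are then $(i,j,v_i,v_j)$, so $v_1,\dots,v_k$ form a clique, a contradiction.

Given $c$ umbrellas, choose such a missing type for each. Property (b) supplies $c+1$ rare situations in $L$. By (2), none of these umbrellas covers any of them. This proves the first assertion.

A basic action that is neither an umbrella nor $\top$ covers at most one rare situation. Hence no $c$ actions other than $\top$ cover $L$, and its label costs at least $c+1$. The plain situations of good groups have total probability at least $(1-\eta)W/(W+1)\ge(1-\eta)^2$, which gives the cost bound. ◇

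**Proof of Theorem 10.** Since $\gamma<c+1$, we can choose $W$ so that

$$(c+1)\eta\le\varepsilon,\qquad\gamma\big(1+(c+1)\eta\big)<(c+1)(1-\eta)^2.$$

Suppose that the algorithm exists. Given $(G,k)$, use exhaustive search if $\Lambda$ is too small for the construction. This takes time bounded by a function of $k$.

Otherwise, build the instance and run the algorithm for its polynomial time bound. Accept if it returns a compatible tree of average depth at most $\Lambda/2$ and expected cost less than $(c+1)(1-\eta)^2$. By Proposition 7, all of this takes time polynomial in $N$.

If $G$ has a $k$-clique, Propositions 7 and 8 show that the instance satisfies the promise and that we accept with probability at least $2/3$. If it has none, Proposition 9 shows that we accept with probability at most $1/10$. This contradicts (H). ◇

**Proof of Corollary 11.** Use the construction with $c=1$ and $W=2$, listing only the umbrellas and $\top$. Put $\chi(u_\sigma,x)=1$ when $u_\sigma$ covers $x$, and $\chi(\top,x)=1$ when $x$ is rare. Set all other costs to $(\lceil\gamma\rceil+1)n$.

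If there is a clique, the tree of Proposition 8 has cost 1, which is the minimum.

If there is none, Proposition 9 applies with probability at least $9/10$. Every tree of average depth at most $\Lambda/2$ then has a leaf that contains a plain situation and is covered by no umbrella. Whichever action this leaf performs, one of its situations pays the large cost. That situation has probability $1/n$, so the expected cost exceeds $\gamma$. We conclude as in Theorem 10. ◇

### A.2 The Algorithm

**Proof of Proposition 13.** By induction, every prefix $w$ of a situation $x$ lies in $Z$ and has $x\in U(w)$.

Fix $x$ and consider all words $w$ with $x\in U(w)$. Such a word can be extended, keeping $x$ in its set, only by the next letter of $x$, with one exception. If $w$ is not mixed and that letter is not the default, the default is also possible. At such a choice, taking the letter of $x$ divides $|U|$ by at least $K$. Since $K^{c+1}\ge n$, this happens at most $c+1$ times.

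A word with $x\in U(w)$ is therefore determined by its length and at most $c+1$ positions. There are at most $(M+1)^{c+2}$ such words. Every $U(w)$ is nonempty, so summing over $x$ bounds $|Z|$.

Along a word, $|U|$ never increases. After a mixed prefix it is multiplied by less than $1-1/K$, because even the most frequent value has that little support. A non-default letter at least halves it. The remaining two bounds follow. ◇

**Proof of Proposition 15.** Let $T^*$ attain $\mathrm{OPT}_d$, written with strictly increasing positions. Let $a^*(x)$ be the basic action it uses on $x$.

We first show that $a^*(x)$ is certified. Let $J$ be the set of positions on the path of $x$, and let $\tau$ be the last of them, or 0 if there is none. Every $x'$ in the same leaf is covered by $a^*(x)$ and has $\ell(x')\ge\tau$. Every other $x'$ leaves the path at a node that it reaches, hence at a position $j\in J$ with $j\le\ell(x')$. So $(\tau,J)$ is a certificate with $|J|\le d$, and the greedy algorithm finds one of size at most $d(1+\ln n)$.

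Let $\mu_x$ be concentrated on $a^*(x)$. Run $T^*$ on a word $w$ until it meets a leaf, an omitted branch or a position beyond $|w|$. Set $y_w=1$ if it arrives at a node with position $|w|+1$, and $y_w=0$ otherwise. Then (4) holds because $T^*$ has depth at most $d$.

In (5), the right side is an integer and the left side is at most 1. Suppose that the right side is 0. Then $x$ and $x'$ agree with $z$ at every position read in the run on $z$. Both follow that run through all its nodes with position at most $\ell(x)$. By compatibility, the node they then reach is a leaf. Thus $\mu_x=\mu_{x'}$, and (5) holds.

The objective value of this solution is $\mathrm{OPT}_d$. ◇

**Proof of Proposition 16.** Consider each $x$ for which $\mathrm{loss}(x,z_{\le t})-\mathrm{loss}(x,z_{\le i})$ reaches $\theta$, and let $t_x$ be the first such $t$. Put

$$D_x=\{j\in(i,t_x]:x_j\ne z_j\}.$$

Give position $j$ weight $y_{z_{<j}}/\theta$. Each $D_x$ has weight at least 1, and by (4) the total weight is at most $d/\theta$. The greedy algorithm finds a set $J$ of the stated size meeting every $D_x$.

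If the increase for $x$ is at least $\theta$ at $t$, then $t\ge t_x$. Hence $x$ differs from $z$ somewhere in $J\cap(i,t]$. ◇

For a leaf of $T_F$, choose a member $x^0$ with smallest $\ell(x^0)$ and call it the *anchor*. By the stopping rule, the path to the leaf has read every position of $R(x^0)\cup F$ up to $\ell(x^0)$. Therefore

$$\text{all members of the leaf agree on }(R(x^0)\cup F)\cap[1,\ell(x^0)].\tag{6}$$

**Proof of Proposition 17.** (i) By Proposition 13, the word $z^x$ has at most $K\ln n$ mixed prefixes and at most $H$ starts among its prefixes. Hence

$$|R(x)|\le K\ln n+2KH^2d(1+\ln n).$$

(ii) Let $x^0$ be the anchor of a leaf of $T_F$. On $x^0$, the tree $T_\emptyset$ reads only positions in $R(x^0)\cap[1,\ell(x^0)]$. By (6), all members of the leaf follow $x^0$ in $T_\emptyset$.

(iii) We first bound the loss of $x$ along $z^x$. A non-default letter is appended only after being read, so it contributes no loss. After a start $s$, and until just before the next non-default letter, $z^x$ coincides with $\bar s$. All positions of $J(s)$ in this interval are read, so $x$ agrees there with $\bar s$. By Proposition 16, the interval contributes less than $1/(2KH)$. There are at most $H$ intervals, so for all $t$,

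$$\mathrm{loss}(x,z^x_{\le t})\le\frac1{2K}.\tag{7}$$

Now let $x$ belong to a leaf of $T_\emptyset$ with anchor $x^0$, and put $t=\ell(x^0)$. By (6) and induction on the position, the reading rule builds the same word $z$ of length $t$ on $x$ and on $x^0$. Applying (5) and (7) to this word gives $\Delta(x^0,x)\le1/K$. The triangle inequality completes the proof. ◇

Write $\operatorname{supp}\mu$ for the support of $\mu$. Since $\Delta$ is the total variation distance,

$$\mu_x(\operatorname{supp}\mu_{x'})\ge1-\Delta(x,x').\tag{8}$$

**Proof of Proposition 18.** Let $x\in L$ minimize $C_x$, and draw $c$ actions independently from $\mu_x$. The expected sum of their costs is $cC_x$.

Every action in $\operatorname{supp}\mu_{x'}$ covers $x'$. By (8) and Proposition 17(iii), each $x'\in L$ remains uncovered with probability at most $(2/K)^c$.

By Markov's inequality, the cost bound fails with probability at most $c/\gamma$, and the bound on uncovered situations fails with probability at most $1/\beta$. Since $c/\gamma+1/\beta<1$, some choice satisfies both. ◇

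**Proof of Theorem 19.** *Time.* By Proposition 13, the program has polynomial size for fixed $c$. Step 2 examines $|\mathbb A|^c$ tuples per leaf. Each tree has at most $n$ leaves and depth at most $M$. All steps therefore take polynomial time.

*Depth.* There are at most $\beta n(2/K)^c\le\beta2^cK$ exceptions. Each adds $O(d\log n)$ positions to $F$. Proposition 17(i) gives depth $O(Kd\log^3n)$.

*Cost.* We show that the label of every leaf $L'$ of $T_F$ costs at most $\gamma C_x$, for each $x\in L'$.

Suppose first that $L'$ contains no exception. By Proposition 17(ii), it lies in a leaf $L$ of $T_\emptyset$, and the actions chosen for $L$ cover it. The claim follows from (1) and Proposition 18.

Suppose now that $L'$ contains an exception $\xi$. Let $x^0$ be the anchor and put $t=\ell(x^0)$. By (6), all members of $L'$ agree with $\xi$ on $(J_\xi\cup N_\xi)\cap[1,t]$.

If $t<\tau_\xi$, the certificate would make $x^0$ differ from $\xi$ in $J_\xi\cap[1,t]$, which is impossible. Hence $t\ge\tau_\xi$, and all members agree with $\xi$ on the whole of $J_\xi$. By the certificate property, $a_\xi$ covers $L'$. The label thus costs at most $\chi(a_\xi)$.

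Put $\theta=(1-1/\gamma)/4$. Proposition 16 gives $\mathrm{loss}(x,\xi_{\le t})<\theta$ for all $x\in L'$. Applying (5) to the reference word $\xi_{\le t}$ gives $\Delta(x^0,x)\le2\theta$ for all these $x$, including $\xi$. Therefore $\Delta(x,\xi)\le4\theta=1-1/\gamma$.

By (8), $\mu_x$ gives probability at least $1/\gamma$ to $\operatorname{supp}\mu_\xi$. Every action there costs at least $\chi(a_\xi)$, so $\chi(a_\xi)\le\gamma C_x$. This proves the claim.

Summing over situations and using Proposition 15,

$$\mathcal X(T_F)\le\gamma\sum_xP(x)C_x\le\gamma\,\mathrm{OPT}_d.\qquad◇$$

**Proof of Theorem 6.** Put $c=\lfloor\gamma\rfloor$, so that $c<\gamma$ and $c+1=\lceil\gamma\rceil$. Part (i) is Theorem 19. A compiler as in (ii), run with $d=\lfloor\log n\rfloor$, would contradict Theorem 10. ◇

**Proof of Proposition 20.** Put $D=d\lceil2+\ln n\rceil$ and $\theta=(1-1/\gamma)/D$, so that $\theta\le1/2$. Let $T^*$ be an optimal reference tree. At a node with situation set $S$, give each available observation a default value of largest probability in $S$. There are two cases.

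*Case 1: for some observation, the non-default values have total probability at least $\theta P(S)$.* Read it and recurse. Every child has probability at most $(1-\theta)P(S)$.

*Case 2: there is no such observation.* For each basic action $a$, use the greedy algorithm to seek a set of observations such that every member of $S$ not covered by $a$ has a non-default value on one of them. Choose a cheapest $a$ for which the set found has size at most $d(1+\ln n)$. Read these observations in turn. At the first non-default value, recurse on the remaining situations, whose probability is less than $P(S)/2$. If all values are default, make a leaf $L$, which is covered by $a$.

To see that $a$ exists, follow $T^*$ along the default values. Its at most $d$ readings exclude probability at most $d\theta P(S)<P(S)$ from $S$. The path therefore reaches a leaf, with some action $a^*$. The readings on this path show that $a^*$ qualifies, so $\chi(a)\le\chi(a^*)$.

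The two sets of readings together have size at most $D$. The members of $S$ that are default on both have probability at least $(1-D\theta)P(S)=P(S)/\gamma$. They belong to $L$ and pay $\chi(a^*)$ in $T^*$. Thus $P(L)\chi(a)$ is at most $\gamma$ times the contribution of the situations of $L$ to the simple cost of $T^*$. Summing over leaves gives the cost bound.

On any path, Case 1 occurs at most $\ln(1/p)/\theta$ times and Case 2 at most $1+\log(1/p)$ times. This gives the depth bound. Recursive calls are made on disjoint proper subsets, so the time is polynomial. ◇
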